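\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{mthd}{Method}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\hA}{\hat{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Convergence of the Relaxation Modulus Based Method for the Implicit
Complementarity Problem up to the Contraction Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This article removes the smallness assumption on the nonlinear
mapping $\zeta$ from the convergence theory of the relaxation modulus-based
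method for the implicit complementarity problem (ICP). We prove global linear
convergence under two separate conditions, one on the system matrix and one on
$\zeta$. Both follow from the criterion of Kumar, Deepmala and Das. For
$H_+$-matrices and symmetric positive definite matrices, we give explicit
parameters for every splitting and every contraction constant $\theta<1$ of
$\zeta$ in a norm adapted to the matrix. For $M$-matrices the resulting
condition on the Lipschitz matrix of $\zeta$ is necessary and sufficient. For
the second difference matrix of order $n$, the admissible Lipschitz constant
rises from $O(n^{-4})$ to the optimal bound $1$.
\end{abstract}

\section{Introduction}
The implicit complementarity problem goes back to the work of Bensoussan and
Lions \cite{BL} on impulse control. Its finite-dimensional theory, including an
iteration that solves one linear complementarity problem (LCP) per step, was
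developed by Pang \cite{Pang81,Pang82}.

Let $A\in\R^{n\times n}$, $q\in\R^n$ and $\zeta:\R^n\to\R^n$. The problem
ICP$(q,A,\zeta)$ asks for $z\in\R^n$ such that
\begin{equation}\label{icp}
Az+q\ge0,\qquad z-\zeta(z)\ge0,\qquad (z-\zeta(z))^T(Az+q)=0 .
\end{equation}
A common assumption is that, for some matrix $\Psi\ge0$,
\begin{equation}\label{lip}
|\zeta(z)-\zeta(z')|\le\Psi|z-z'|\qquad\text{for all }z,z'\in\R^n .
\end{equation}

In 2016, Hong and Li \cite{HL} carried Bai's modulus-based splitting method
\cite{Bai} over to \eqref{icp}, and Wang, Cao and Shi \cite{WCS} extended its
analysis for positive definite matrices and $H_+$-matrices. In 2019, Zheng and
Vong \cite{ZV} gave a modified scheme that can be started anywhere. Two-step
and two-sweep variants appear in \cite{WYDL,LDY}. In 2023, Kumar, Deepmala and
Das \cite{KDD} proposed the relaxation method studied here. A second family of
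methods, which iterates directly on $z$, is due to Wu and Li \cite{WL} and was
generalized in \cite{KDD2}. More recent sufficient conditions can be found in
\cite{KDD3} for the ICP, in \cite{FWL,WM} for vertical problems and in
\cite{SKD} for the LCP.

The main theorem of \cite{KDD} adds a term containing $\Psi$ to a bound for the
iteration matrix of the LCP. Thus $\zeta$ must fit into the margin left by the
linear part, and this margin is small when $A$ is ill conditioned. For
$A=\mathrm{tridiag}(-1,2,-1)$ and $\Psi=\psi I$, we show that the criterion of
\cite{KDD} forces $\psi=O(n^{-4})$ and that of \cite{KDD2} forces
$\psi=O(n^{-2})$, whatever the splitting and the parameters. Yet the problem is
uniquely solvable for all $\psi<1$.

We close this gap without changing the method. The key is to take the parameter
matrix $\Omega_2$ small, whereas the customary choice is
$\Omega_2\ge\diag(A)\Omega_1$. Our results are the following.
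\begin{enumerate}
\item A convergence theorem in which the conditions on $A$ and $\zeta$ share a
norm but are not added together (Theorem \ref{main}). It covers every problem
covered by \cite[Theorem 4.1]{KDD} (Corollary \ref{old}).
\item Explicit parameters and rates for every splitting and every contraction
constant $\theta<1$, when $A$ is an $H_+$-matrix (Theorem \ref{hplus}) or is
symmetric positive definite (Theorem \ref{spd}).
\item The exact range of the method for $M$-matrices. It can be made to
converge for all $q$ and all $\zeta$ satisfying \eqref{lip} if and only if
$Av>0$ and $\Psi v<v$ for some $v>0$. Otherwise one of these problems has no
solution (Theorem \ref{exact}).
\end{enumerate}

Section 2 fixes notation and recalls the method and the earlier criteria.
Section 3 describes our choice of parameters and the change of variable behind
the analysis. Section 4 proves the convergence results and examines their
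sharpness, and Section 5 concludes.

\section{Preliminaries}
The matrix $A$ is nonsingular throughout. We use the following notation.
\begin{itemize}
\item Inequalities and absolute values are taken entrywise, and $\rho(\cdot)$
is the spectral radius. Matrix norms are induced by the vector norm in use.
\item $e_1,\dots,e_n$ are the unit vectors and $e=(1,\dots,1)^T$.
\item $x_+=(|x|+x)/2$ and $x_-=(|x|-x)/2$.
\item $D=\diag(A)$, $B=D-A$ and $g(z)=z-\zeta(z)$.
\item $\|x\|_v=\max_i|x_i|/v_i$ for $v>0$, and $\|x\|_A=(x^TAx)^{1/2}$ when $A$
is symmetric positive definite.
\end{itemize}

\begin{defn}\cite{BP}
The matrix $A$ is a $P$-matrix if its principal minors are positive. It is an
$M$-matrix if $B\ge0$ and $A^{-1}\ge0$. It is an $H_+$-matrix if its diagonal
is positive and the comparison matrix $\langle A\rangle=|D|-|B|$ is an
$M$-matrix. Equivalently, its diagonal is positive and $\langle A\rangle v>0$
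for some $v>0$.
\end{defn}

\begin{lem}\label{pf}\cite{BP}
Let $G\ge0$ be a square matrix.
\begin{enumerate}
\item $\rho(G)$ is an eigenvalue with a nonnegative eigenvector, and it is
nondecreasing in the entries of $G$.
\item If $x\le Gx$ for some nonzero $x\ge0$, then $\rho(G)\ge1$.
\item If $\rho(G)<1$, then $p^TG\le\theta p^T$ for some $p>0$ and $\theta<1$.
\end{enumerate}
\end{lem}

\begin{lem}\label{avg}
Let $T=(I+U)/2$ with $\|U\|\le1$. Then $\R^n$ is the direct sum of the kernel
and the range of $I-T$, and $T^k\to0$ on that range.
\end{lem}
\begin{proof}
The powers of $T$ are bounded, so the eigenvalue $1$, if present, is
semisimple. The other eigenvalues lie in the disc $|\lambda-\frac12|\le\frac12$
and hence have modulus less than $1$.
\end{proof}

We now recall the method of \cite{KDD}, without its stopping test. The matrix
in Step 1 is printed there as $\Omega$. It is $\Omega_2$, as the proofs of
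Theorems 3.1 and 4.1 of that paper show.

\begin{mthd}\label{kdd}\cite{KDD}
Let $A=M-N$ and $\gamma>0$. Let $\Omega_1,\Omega_2$ be positive diagonal
matrices and let $\phi$ be a diagonal matrix such that
$\Omega_2+(M+\phi)\Omega_1$ is nonsingular. Starting from $x^{(0)}\in\R^n$,
repeat the following for $k=0,1,\dots$\\
\textbf{Step 1}: Solve $Az^{(k)}=\gamma^{-1}\Omega_2(|x^{(k)}|-x^{(k)})-q$.\\
\textbf{Step 2}: Solve
\[
(\Omega_2+(M+\phi)\Omega_1)x^{(k+1)}=(N+\phi)\Omega_1x^{(k)}
+(\Omega_2-A\Omega_1)|x^{(k)}|-\gamma A\zeta(z^{(k)})-\gamma q .
\]
\end{mthd}

Put $\Omega=\Omega_2\Omega_1^{-1}$ and $Q=\Omega+M+\phi$, so that
$N+\phi=Q-\Omega-A$. Theorem 4.1 of \cite{KDD} assumes that $A$ is a
$P$-matrix, that \eqref{lip} holds and that \eqref{icp} is uniquely solvable.
After a similarity transformation by $\Omega_1$, its convergence criterion is
\begin{equation}\label{L}
\rho(L)<1,\qquad L=|Q^{-1}|\bigl(|Q-\Omega-A|+|\Omega-A|
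+2|A|\Psi|A^{-1}|\Omega\bigr).
\end{equation}
For the second family of methods, the criterion of \cite[Theorem 4.1]{KDD2} is,
in the corresponding notation,
\begin{equation}\label{Lp}
\rho(L')<1,\qquad L'=|Q^{-1}|\bigl(|Q-\Omega-A|+|\Omega-A|+2\Omega\Psi\bigr).
\end{equation}

\section{Main results}
We first write Method \ref{kdd} in a form that involves only $\Omega$ and $Q$.

\begin{thm}\label{form}
If $\frac2\gamma\Omega_1x^{(k)}$ is renamed $x^{(k)}$, Method \ref{kdd} becomes
\begin{equation}\label{it}
Az^{(k)}+q=\Omega x^{(k)}_-,\qquad
x^{(k+1)}=x^{(k)}-2Q^{-1}A\bigl(x^{(k)}_+-g(z^{(k)})\bigr).
\end{equation}
The fixed points $x$ of \eqref{it} correspond one to one to the solutions $z$
of \eqref{icp}, by $x=g(z)-\Omega^{-1}(Az+q)$.
\end{thm}
\begin{proof}
The first equation is Step 1. Multiply Step 2 by $2/\gamma$ and omit the index
$k$. Then
\begin{align*}
Q(x^{(k+1)}-x)&=-(\Omega+A)x+(\Omega-A)|x|-2A\zeta(z)-2q\\
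&=2(\Omega x_--q)-2Ax_+-2A\zeta(z)=-2A(x_+-g(z)).
\end{align*}
Hence $x$ is a fixed point exactly when $Az+q=\Omega x_-$ and $g(z)=x_+$ for
some $z$. These two equations say that $z$ solves \eqref{icp} and that $x$ is
given by the stated formula.
\end{proof}

We say that the method \emph{converges linearly with factor} $\varrho<1$ if
\eqref{it} has a fixed point $x^*$ and there is a constant $c$ such that
\[
\|x^{(k)}-x^*\|\le c\varrho^k\|x^{(0)}-x^*\|\qquad\text{for all }x^{(0)}
\text{ and }k .
\]
In that case \eqref{icp} has exactly one solution $z^*$, and $z^{(k)}\to z^*$
at the same rate.

\begin{mthd}\label{new}
Fix a positive diagonal matrix $\Omega_0$, a nonsingular matrix $Q_0$ and a
matrix $C$. For scalars $h,\tau>0$, run Method \ref{kdd} with
\[
\Omega=h\Omega_0,\qquad Q=\tau^{-1}Q_0+C ,
\]
that is, with $\Omega_2=h\Omega_0\Omega_1$ and $M+\phi=Q-\Omega$.
\end{mthd}

\noindent Given a norm on $\R^n$, we associate with these data
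\[
\hA=\Omega_0^{-1}A,\qquad W=2\hA^{-1}Q_0^{-1}A,\qquad
\nu=2\|\hA^{-1}Q_0^{-1}C\hA\| .
\]
Two cases are of particular interest.
\begin{enumerate}
\item With $C=0$ and $h=\tau=1$ we obtain an arbitrary instance of Method
\ref{kdd}.
\item Suppose that $A$ has a positive diagonal and that a splitting $A=M-N$ is
prescribed. Take $\Omega_0=D$, $Q_0=2D$ and $C=M-\diag(M)$. This keeps the
splitting and amounts to the choice
\begin{equation}\label{par}
\Omega_2=hD\Omega_1,\qquad \phi=(2/\tau-h)D-\diag(M).
\end{equation}
Here $\hA=D^{-1}A$, $W=I$ and $\nu=\|A^{-1}CD^{-1}A\|$. The Gauss--Seidel, SOR
and AOR splittings are all allowed. For the Jacobi splitting, $\nu=0$.
\end{enumerate}

The analysis uses the variable
\[
y=-A^{-1}(\Omega x+q).
\]
For two runs $x^{(k)}$ and $x'^{(k)}$ of the method, there is a diagonal matrix
$0\le\Lambda_k\le I$ with $x_+^{(k)}-x_+'^{(k)}=\Lambda_k(x^{(k)}-x'^{(k)})$.
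Omitting the index $k$, we put
\[
\eta=y-y',\qquad b=\Lambda\hA\eta,\qquad f=W(g(z)-g(z')).
\]

\begin{lem}\label{diff}
Let $\tau\nu\le1$. Then $Q$ is nonsingular, and there is a matrix $E$ with
$\|E\|\le\tau\nu$ such that
\begin{gather}
x^{(k+1)}=x-\tau\hA(I+E)W(x_+-g(z)),\label{xstep}\\
b=-h(x_+-x'_+),\qquad z-z'=\eta-\hA^{-1}b,\label{bz}\\
\eta^{(k+1)}=\bigl((1-h\tau)I-\tau W\Lambda\hA\bigr)\eta+h\tau(\eta-f)
-\tau E(Wb+hf).\label{key}
\end{gather}
\end{lem}
\begin{proof}
Define $E$ by $I+E=(I+\tau\hA^{-1}Q_0^{-1}C\hA)^{-1}$. The Neumann series shows
that the inverse exists and that $\|E\|\le\tau\nu$. Since
$Q=\tau^{-1}Q_0(I+\tau Q_0^{-1}C)$, we get $2Q^{-1}A=\tau\hA(I+E)W$, which
gives \eqref{xstep}. The relations $x-x'=-h^{-1}\hA\eta$ and
$z=y+h\hA^{-1}x_+$ give \eqref{bz}. Finally, \eqref{xstep} yields
$\eta^{(k+1)}=\eta-\tau(I+E)(Wb+hf)$, which rearranges to \eqref{key}.
\end{proof}

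\section{Convergence analysis}
Our general theorem assumes that some norm on $\R^n$ has two properties.
\begin{itemize}
\item[(H1)] The matrices $T_i=I-We_ie_i^T\hA$ satisfy $\|T_i\|\le1$ for
$i=1,\dots,n$.
\item[(H2)] The mapping $z\mapsto z-Wg(z)$ has Lipschitz constant $\theta<1$.
\end{itemize}
We write $\delta=1-\theta$. For the parameters \eqref{par}, $T_i$ is the
Gauss--Seidel step in coordinate $i$, and (H2) says only that $\zeta$ is a
contraction.

Condition (H1) is modelled on the condition of Dupuis and Ishii \cite{DI} for
the Skorokhod problem, whose $M$-matrix case goes back to Harrison and Reiman
\cite{HR}. Indeed, in the variable $y$ the method resembles a penalty scheme
for a differential equation reflected at the boundary of $\{y:Ay+q\ge0\}$. No
result of that theory is needed below.

By \eqref{bz}, condition (H2) gives
\begin{equation}\label{ef}
\|\eta-f\|\le\theta\|z-z'\|+\|\hA^{-1}b\|\le\theta\|\eta\|+2\|\hA^{-1}b\| .
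\end{equation}
For a diagonal matrix $\Gamma\ge0$ we have
\begin{equation}\label{conv}
I-W\Gamma\hA=(1-\tr\Gamma)I+\sum_i\Gamma_{ii}T_i .
\end{equation}
Hence (H1) gives
\begin{equation}\label{ne}
\|W\Gamma\hA\|\le2\tr\Gamma,\qquad\text{and}\qquad
\|I-W\Gamma\hA\|\le1\ \text{ if }\tr\Gamma\le1 .
\end{equation}

The obstacle to a contraction estimate is the last term of \eqref{ef}. It need
not be small in any one step, but the next lemma implies that it is small on
average. The induction on the set of factors is a familiar device in the study
of infinite matrix products; compare \cite{VEB}.

\begin{lem}\label{length}
Assume (H1). For every $\varepsilon>0$ there is a constant $c_\varepsilon$ with
the following property. If $\Gamma_0,\dots,\Gamma_{K-1}$ are nonnegative
diagonal matrices of trace at most $\frac12$ and
$u^{(k+1)}=(I-W\Gamma_k\hA)u^{(k)}$, then
\[
\sum_{k<K}\|W\Gamma_k\hA u^{(k)}\|\le
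\Bigl(c_\varepsilon+\varepsilon\sum_{k<K}\tr\Gamma_k\Bigr)\|u^{(0)}\| .
\]
\end{lem}
\begin{proof}
For an interval of steps, call $\sum\|W\Gamma_k\hA u^{(k)}\|$ its
\emph{length} and $\sum\tr\Gamma_k$ its \emph{weight}. By \eqref{ne},
$\|u^{(k)}\|$ is nonincreasing. We prove the assertion for sequences whose
diagonals are supported in a set $S\subseteq\{1,\dots,n\}$, by induction on
$|S|$. The case $S=\emptyset$ is trivial. For $S\ne\emptyset$ put
\[
T_S=\frac12I+\frac1{2|S|}\sum_{i\in S}T_i .
\]
Since $W$ and $\hA$ are nonsingular, $I-T_S$ has kernel
$\{u:(\hA u)_i=0\text{ for }i\in S\}$ and range
$X=\mathrm{span}\{We_i:i\in S\}$. These subspaces are complementary by Lemma
\ref{avg}, and every $W\Gamma_k\hA$ vanishes on the kernel. As the projection
onto $X$ is bounded and $\varepsilon$ is arbitrary, we may assume
$u^{(0)}\in X$. The subspace $X$ is invariant under $T_i$ for $i\in S$. By
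Lemma \ref{avg}, there is $m$ such that $T_S^m$ has norm at most $\frac12$ on
$X$.

Let $\sigma=\min\{\varepsilon/6,1/2\}$. Cut the steps into consecutive
\emph{windows}. A window is completed at the first step at which the sum of
$(\Gamma_k)_{ii}$ over the window is at least $\sigma$ for every $i\in S$. The
last window may be incomplete.

Consider a window of weight $\ell$ that starts at the vector $u$. Its last step
has length at most $\|u\|$. Over the other steps, some $i\in S$ has
$\sum(\Gamma_k)_{ii}<\sigma$. Replace these entries by zero, obtaining matrices
$\tilde\Gamma_k$ and a sequence $\tilde u^{(k)}$ that also starts at $u$. By
\eqref{ne}, $\|u^{(k)}-\tilde u^{(k)}\|\le2\sigma\|u\|$, and so
\[
\|W\Gamma_k\hA u^{(k)}\|\le\|W\tilde\Gamma_k\hA\tilde u^{(k)}\|
+\bigl(4\sigma\tr\Gamma_k+2(\Gamma_k)_{ii}\bigr)\|u\| .
\]
Apply the induction hypothesis to $S\setminus\{i\}$, with $\sigma$ in place of
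$\varepsilon$. It follows that the window has length at most
$(c'+5\sigma\ell)\|u\|$, where $c'$ does not depend on the sequence.

Now group the windows into \emph{blocks} of $m$ complete windows, leaving a
remainder of at most $m$ windows. A block or remainder of weight $\ell$ that
starts at $u$ has length at most $(mc'+5\sigma\ell)\|u\|$. Put
$\ell_0=mc'/\sigma$. A block with $\ell>\ell_0$ therefore has length at most
$6\sigma\ell\|u^{(0)}\|$.

Next take a block with $\ell\le\ell_0$ and one of its windows. By \eqref{conv},
the product of the step matrices over this window is a convex combination of
products of the $T_i$, $i\in S$. Since $1-t\ge4^{-t}$ on $[0,\frac12]$, the
empty product has coefficient at least $4^{-\ell_0}$, and each single factor
$T_i$ has coefficient at least $\omega=\sigma4^{-\ell_0}$. Hence the product
over the window equals $\omega T_S+(1-\omega)U$ with $\|U\|\le1$. The product
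over the block then equals $\omega^mT_S^m+(1-\omega^m)U'$ with $\|U'\|\le1$, so
its norm on $X$ is at most $1-\omega^m/2$. Consequently the norms of the
starting vectors of all such blocks add up to at most
$2\omega^{-m}\|u^{(0)}\|$.

Adding the contributions of both kinds of blocks and of the remainder proves
the assertion with $c_\varepsilon=mc'(1+2\omega^{-m})$.
\end{proof}

\begin{thm}\label{main}
Assume (H1) and (H2). There is $\varepsilon_0>0$, depending only on $\hA$, $W$,
$\theta$ and the norm, such that Method \ref{new} converges linearly with
factor $\exp(-\delta h\tau/8)$ whenever
\[
0<h\le\varepsilon_0,\qquad 0<\tau\le\frac1{2n},\qquad
\tau\nu\le\varepsilon_0h .
\]
In particular, ICP$(q,A,\zeta)$ has a unique solution for every $q$.
\end{thm}
\begin{proof}
Put $a=\|\hA^{-1}W^{-1}\|$, $c=2+2n+4na$ and $\chi=\delta/(48a)$. Apply Lemma
\ref{length} with $\varepsilon=\chi/n$, and let
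$t_0=\max\{1,c_\varepsilon/\chi\}$. Choose $\varepsilon_0\in(0,1)$ so that
\[
c\varepsilon_0\le\delta/2,\qquad 4c\varepsilon_0t_0\le\ln2,\qquad
16nc\varepsilon_0t_0\le\chi .
\]
Consider two runs of the method. By \eqref{ne} and \eqref{ef},
$\|Wb\|\le2n\|\eta\|$ and $\|Wb\|+\|f\|\le c\|\eta\|$. Since
$n\tau\le\frac12\le1-h\tau$, \eqref{ne} also gives
$\|(1-h\tau)I-\tau W\Lambda\hA\|\le1-h\tau$. Thus \eqref{key} and \eqref{ef}
yield
\begin{gather}
\|\eta^{(k+1)}-(I-\tau W\Lambda_k\hA)\eta^{(k)}\|\le2ch\tau\|\eta^{(k)}\|,
\label{e1}\\
\|\eta^{(k+1)}\|\le(1-\delta h\tau/2)\|\eta^{(k)}\|+2ah\tau\|Wb^{(k)}\|.
\label{e2}
\end{gather}

Let $K=\lceil t_0/\tau\rceil$ and $t=K\tau$, so that $t_0\le t\le2t_0$ and
$ht\le1$. By \eqref{e1},
\begin{equation}\label{e3}
\|\eta^{(k)}\|\le\exp(2cht)\|\eta^{(0)}\|\le2\|\eta^{(0)}\|\qquad(k\le K).
\end{equation}
Define $u^{(k)}$ as in Lemma \ref{length}, with $\Gamma_k=\tau\Lambda_k$ and
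$u^{(0)}=\eta^{(0)}$. From \eqref{ne}, \eqref{e1} and \eqref{e3} we obtain
\[
\|\eta^{(k)}-u^{(k)}\|\le4cht\|\eta^{(0)}\|\le8c\varepsilon_0t_0\|\eta^{(0)}\|
\qquad(k\le K).
\]
The lemma therefore gives
\[
\tau\sum_{k<K}\|Wb^{(k)}\|\le
(c_\varepsilon+\varepsilon nt+16nc\varepsilon_0t_0t)\|\eta^{(0)}\|
\le3\chi t\|\eta^{(0)}\|=\frac{\delta t}{16a}\|\eta^{(0)}\| .
\]
Iterate \eqref{e2} and use $\exp(-s)\le1-s/2$ for $0\le s\le1$. This gives
\[
\|\eta^{(K)}\|\le\Bigl(\exp(-\delta ht/2)+\frac{\delta ht}8\Bigr)
\|\eta^{(0)}\|\le\Bigl(1-\frac{\delta ht}8\Bigr)\|\eta^{(0)}\| .
\]
So the $K$-th iterate of the map $y^{(k)}\mapsto y^{(k+1)}$ is a contraction.
By Banach's theorem, the map itself has a unique fixed point. Together with
\eqref{e3} we get $\|\eta^{(k)}\|\le3\exp(-\delta h\tau k/8)\|\eta^{(0)}\|$ for
all $k$. Since $x\mapsto y$ is an affine bijection, the proof is complete.
\end{proof}

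The criterion \eqref{L} is the special case in which the norm is a weighted
$1$-norm of $\hA u$. In that case $h$ and $\tau$ need not be small.

\begin{coro}\label{old}
Let $\zeta$ satisfy \eqref{lip}, and put
\[
L_1=|I-2Q_0^{-1}A|,\qquad
L_2=|I-2Q_0^{-1}\Omega_0|+2|Q_0^{-1}A|\Psi|A^{-1}|\Omega_0 .
\]
Suppose that $p^TL_1\le\theta p^T$ and $p^TL_2\le\theta p^T$ for some $p>0$ and
$\theta<1$. Then (H1) and (H2) hold for $\|u\|=p^T|\hA u|$, and Method
\ref{new} with $C=0$ converges linearly for all $h,\tau\in(0,1]$. Such $p$ and
$\theta$ exist whenever \eqref{L} holds for $(\Omega,Q)=(\Omega_0,Q_0)$.
\end{coro}
\begin{proof}
The matrix $\hA T_i\hA^{-1}=I-2Q_0^{-1}Ae_ie_i^T$ has the $i$-th column of
$I-2Q_0^{-1}A$, and its other columns are those of $I$. This gives (H1). For
arbitrary $z,z'$, the vector
\[
\hA\bigl(z-z'-W(g(z)-g(z'))\bigr)=(I-2Q_0^{-1}\Omega_0)\hA(z-z')
+2Q_0^{-1}A(\zeta(z)-\zeta(z'))
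\]
has absolute value at most $L_2|\hA(z-z')|$. This gives (H2).

For two runs put $d=x-x'$, $d_1=\Lambda d$ and $d_2=d-d_1$. Then
$|d|=|d_1|+|d_2|$ and $z-z'=-h\hA^{-1}d_2$. By \eqref{it},
\begin{equation}\label{dd}
d^{(k+1)}=(I-2\tau Q_0^{-1}A)d_1+(I-2h\tau Q_0^{-1}\Omega_0)d_2
-2\tau Q_0^{-1}A(\zeta(z)-\zeta(z')).
\end{equation}
Hence
\[
|d^{(k+1)}|\le((1-\tau)I+\tau L_1)|d_1|+((1-h\tau)I+h\tau L_2)|d_2| ,
\]
and $p^T|d^{(k+1)}|\le(1-\delta h\tau)p^T|d|$.

Finally, $Q_0-2A$ and $Q_0-2\Omega_0$ are the two matrices
$(Q_0-\Omega_0-A)\pm(\Omega_0-A)$. Therefore $L_1\le L$ and $L_2\le L$, and
Lemma \ref{pf} provides $p$ and $\theta$.
\end{proof}

Other norms remove the restriction on the size of $\zeta$.

\begin{coro}\label{any}
Let $A$ be a $P$-matrix whose Gauss--Seidel steps $I-e_ie_i^TD^{-1}A$ are all
nonexpansive in some norm. Suppose that $\zeta$, or more generally
$z\mapsto(1-s)z+s\zeta(z)$ for some $s>0$, is a contraction in that norm. Then,
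for every splitting $A=M-N$, Method \ref{kdd} with the parameters \eqref{par}
converges linearly if $h$ is small enough and $\tau$ is small enough in terms
of $h$.
\end{coro}
\begin{proof}
Apply Theorem \ref{main} with $\Omega_0=sD$, $Q_0=2D$, $C=M-\diag(M)$ and $h/s$
in place of $h$. Then $W=sI$ and $T_i=I-e_ie_i^TD^{-1}A$.
\end{proof}

The contraction constant cannot be allowed to reach $1$, because \eqref{icp}
has no solution for $\zeta(z)=z+e$.

We turn to $H_+$-matrices. Here Lemma \ref{length} can be replaced by a direct
estimate, whose constants do not involve $n$.

\begin{thm}\label{hplus}
Let $A=M-N$ be any splitting of an $H_+$-matrix. Let $v>0$ and $\mu\in(0,1]$
satisfy $\langle A\rangle v\ge\mu Dv$. Suppose that $\zeta$ has Lipschitz
constant $\theta=1-\delta<1$ in the norm $\|\cdot\|_v$. If
\[
0<h\le\frac{\delta\mu^2}{64},\qquad 0<\tau\le1,\qquad
\tau\nu\le\frac{\delta\mu}{64},
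\]
then Method \ref{kdd} with the parameters \eqref{par} converges linearly with
factor $1-\frac12h\tau\min\{\mu,\delta\}$.
\end{thm}
\begin{proof}
All norms are $\|\cdot\|_v$. We have $W=I$ and $\hA=I-\hat B$, where
$\hat B=D^{-1}B$ satisfies $\|\hat B\|\le1-\mu$. Hence $\|\hA\|\le2$ and
$\|\hA^{-1}\|\le1/\mu$. Each row of $T_i$ is the corresponding row of $I$ or of
$\hat B$, so (H1) holds. By Theorem \ref{main}, \eqref{icp} has a solution
$z^*$. By Theorem \ref{form}, the present iteration has a fixed point $x^*$,
which we take as the second run in Lemma \ref{diff}.

Put $\xi=x_+-hx_-$, $r=x_+-g(z)$ and
\[
V=\max\Bigl\{\|\xi-\xi^*\|,\ \frac8\mu\|\eta\|\Bigr\}.
\]
This quantity lies between two positive multiples of $\|x-x^*\|$. Since
$x_+=\xi_+$, we have $\|x_+-x^*_+\|\le V$. Using \eqref{bz} and $r^*=0$, we
find in turn
\begin{equation}\label{small}
\|\hA^{-1}b\|\le\frac{\delta\mu}{64}V,\quad
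\|z-z^*\|\le\frac{9\mu}{64}V,\quad \|r\|\le2V,\quad
\|Er\|\le\frac{\delta\mu}{32}V .
\end{equation}

We first estimate $\xi^{(k+1)}$. Each $\xi_i$ is a piecewise linear function of
$x_i$ with slopes $h$ and $1$. By \eqref{xstep},
$\xi^{(k+1)}=\xi-\Theta\hA(I+E)r$ for a diagonal matrix
$h\tau I\le\Theta\le\tau I$. Moreover $\hA z+D^{-1}q=hx_-$, so
\[
\hA r=\xi-\hat Bx_++\hA\zeta(z)+D^{-1}q .
\]
Subtracting the same identity at $x^*$, we get
$\xi^{(k+1)}-\xi^*=(I-\Theta)(\xi-\xi^*)+\Theta w$, where
\[
w=\hat B(x_+-x_+^*)-\hA(\zeta(z)-\zeta(z^*))-\hA Er .
\]
By \eqref{small},
$\|w\|\le(1-\mu+\frac{9\mu}{32}+\frac{\mu}{16})V\le(1-\frac\mu2)V$. Estimating
each coordinate separately gives
\begin{equation}\label{v1}
\|\xi^{(k+1)}-\xi^*\|\le(1-h\tau\mu/2)V .
\end{equation}

We next estimate $\eta^{(k+1)}$. The $i$-th weighted absolute row sum of
$(1-h\tau)I-\tau\Lambda\hA$ is at most
\[
|1-h\tau-\tau\Lambda_{ii}|+\tau\Lambda_{ii}(1-\mu).
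\]
This is convex in $\Lambda_{ii}$. It equals $1-h\tau$ at $\Lambda_{ii}=0$. At
$\Lambda_{ii}=1$ it is at most $1+h\tau-\tau\mu\le1-h\tau$, because $2h\le\mu$.
So the matrix has norm at most $1-h\tau$. Since $b+hf=-hr$, relations
\eqref{key}, \eqref{ef} and \eqref{small} give
\[
\|\eta^{(k+1)}\|\le(1-h\tau\delta)\|\eta\|+h\tau\frac{\delta\mu}{16}V
\le\frac\mu8\Bigl(1-\frac{h\tau\delta}2\Bigr)V .
\]
Together with \eqref{v1}, this shows that $V$ decreases by the stated factor at
every step.
\end{proof}

If \eqref{lip} holds, Theorem \ref{hplus} applies as soon as
$\langle A\rangle v>0$ and $\Psi v<v$ for one vector $v>0$. The next result
shows that no weaker condition on $\langle A\rangle$ and $\Psi$ is possible.

\begin{thm}\label{exact}
Let $A=M-N$ be any splitting of an $M$-matrix and let $\Psi\ge0$. The following
statements are equivalent.
\begin{enumerate}
\item[(1)] There is $v>0$ with $Av>0$ and $\Psi v<v$.
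\item[(2)] There are $\Omega_1,\Omega_2,\phi$ for which Method \ref{kdd}
converges linearly for every $q$ and every $\zeta$ satisfying \eqref{lip}.
\item[(3)] ICP$(q,A,\zeta)$ has a solution for every $q$ and every $\zeta$
satisfying \eqref{lip}.
\end{enumerate}
\end{thm}
\begin{proof}
If (1) holds, apply Theorem \ref{hplus} with $\mu=\min_i(Av)_i/(Dv)_i$ and
$\theta=\max_i(\Psi v)_i/v_i$ to obtain (2). Statement (2) implies (3) by
Theorem \ref{form}. If (3) holds, let $v$ solve the problem with $q=-e$ and
$\zeta(z)=\Psi|z|+e$. Then $Av\ge e$ and $v\ge\Psi|v|+e$, which gives (1).
\end{proof}

The earlier criteria cannot reach this range, even when all of their parameters
are optimized.

\begin{thm}\label{limit}
Let $A$ be an $M$-matrix, let $\Omega$ be a positive diagonal matrix and let
$Q$ be nonsingular. Then \eqref{L} implies
$\rho(BD^{-1}+|A|\Psi A^{-1})<1$, and \eqref{Lp} implies
$\rho(D^{-1}B+\Psi)<1$.
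\end{thm}
\begin{proof}
Both $L$ and $L'$ have the form
$L_G=|Q^{-1}|(|Q-\Omega-A|+|\Omega-A|+2G)$ with $G\ge0$. Let $D_0$ be the
entrywise minimum of $\Omega$ and $D$, and let $s=\rho(D_0^{-1}(B+G))$.

Suppose that $s\ge1$, and let $x\ge0$ be a corresponding eigenvector. The
matrix
\[
F=-|\Omega-D|+(1-2/s)B-(2/s)G
\]
satisfies $|F|\le|\Omega-A|+2G$ and $\Omega+A+F=2D_0-(2/s)(B+G)$. Thus
$(\Omega+A+F)x=0$, and so $x=Q^{-1}(Q-\Omega-A-F)x\le L_Gx$. By Lemma \ref{pf},
$\rho(L_G)\ge1$.

Hence $\rho(L_G)<1$ implies $s<1$. For $G=|A|\Psi A^{-1}\Omega$ we have
$s=\rho((B+G)D_0^{-1})\ge\rho(BD^{-1}+|A|\Psi A^{-1})$. For $G=\Omega\Psi$ we
have $s\ge\rho(D^{-1}B+\Psi)$.
\end{proof}

\begin{exmp}
Let $A=\mathrm{tridiag}(-1,2,-1)$, $\Psi=\psi I$ and $c_n=\cos\frac\pi{n+1}$.
The vector $v$ with $v_i=\sin\frac{i\pi}{n+1}>0$ satisfies $Bv=2c_nv$. By
Theorem \ref{limit}, the criteria \eqref{L} and \eqref{Lp} require,
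respectively,
\[
\psi<\frac{(1-c_n)^2}{1+c_n}\sim\frac{\pi^4}{8n^4}
\qquad\text{and}\qquad \psi<1-c_n\sim\frac{\pi^2}{2n^2}.
\]
Theorem \ref{exact} gives convergent parameters for every splitting and every
$\psi<1$.
\end{exmp}

For symmetric positive definite matrices we obtain a larger range of $h$ and a
better rate.

\begin{thm}\label{spd}
Let $A=M-N$ be any splitting of a symmetric positive definite matrix, and let
$\lambda_1$ and $\lambda_n$ be the smallest and largest eigenvalues of
$D^{-1}A$. Suppose that $\zeta$ has Lipschitz constant $\theta=1-\delta<1$ in
the norm $\|\cdot\|_A$. If
\[
0<h\le\frac{\delta\lambda_1}{36},\qquad 0<\tau\le\frac1{\lambda_n},\qquad
\tau\nu\le\frac h{\sqrt{\lambda_1\lambda_n}},
\]
then Method \ref{kdd} with the parameters \eqref{par} converges linearly with
factor $1-\delta h\tau/2$. For the Jacobi splitting, the largest allowed $h$
and $\tau$ give the factor $1-\delta^2\lambda_1/(72\lambda_n)$.
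\end{thm}
\begin{proof}
All norms are $\|\cdot\|_A$. Note that $\lambda_1\le1\le\lambda_n$. Consider
one step of two runs with $\eta\ne0$. Divide \eqref{key} and \eqref{ef} by
$\|\eta\|$, so that we may take $\|\eta\|=1$. Put $\beta=(b^TDb)^{1/2}$. Since
$\Lambda^2\le\Lambda$,
\[
\eta^TAb=(\hA\eta)^TD\Lambda(\hA\eta)\ge\beta^2 .
\]
Also $\|b\|\le\sqrt{\lambda_n}\,\beta$ and
$\|\hA^{-1}b\|\le\beta/\sqrt{\lambda_1}$. As $h\tau\le\frac14$ and
$\tau\lambda_n\le1$, it follows that
$\|(1-h\tau)\eta-\tau b\|^2\le(1-h\tau)^2-\tau\beta^2/2$. Hence
\[
\|(1-h\tau)\eta-\tau b\|\le1-h\tau-\tau\beta^2/4 .
\]
By \eqref{ef}, $\|\eta-f\|\le\theta+2\beta/\sqrt{\lambda_1}$. Therefore
$\|b+hf\|\le2\sqrt{\lambda_n}\,\beta+2h$ and
\[
\|E(b+hf)\|\le\frac{2h\beta}{\sqrt{\lambda_1}}+\frac{2h^2}{\lambda_1}.
\]
Insert these bounds in \eqref{key} and maximize over $\beta$. We obtain
\[
\|\eta^{(k+1)}\|\le1-\delta h\tau
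+\tau\Bigl(-\frac{\beta^2}4+\frac{4h\beta}{\sqrt{\lambda_1}}
+\frac{2h^2}{\lambda_1}\Bigr)
\le1-\delta h\tau+\frac{18h^2\tau}{\lambda_1}\le1-\frac{\delta h\tau}2 .
\]
Thus the iteration is a contraction in the variable $y$.
\end{proof}

The last example shows that a small $h$ is required by the method itself, and
not only by our proofs.

\begin{exmp}\label{unst}
Fix $\theta\in(0,1)$. Put $\kappa=36/\theta^2$, $a=(\kappa-1)/(\kappa+1)$ and
\[
A_0=\begin{pmatrix}1&-a\\-a&1\end{pmatrix},\qquad
J=\frac3\kappa\begin{pmatrix}-1&-1\\1&1\end{pmatrix}.
\]
The vectors $(1,1)^T$ and $(-1,1)^T$ are eigenvectors of $A_0$, with
eigenvalues $1-a$ and $1+a=\kappa(1-a)$. The matrix $J$ maps the first to
$6/\kappa$ times the second, and the second to zero. Hence
$\|J\|_{A_0}=\theta$, $\|J\|_\infty\le\theta$ and $A_0JA_0^{-1}=\kappa J$.

For $s\in(0,1]$ and $z=(z_1,z_2)\in\R^2\times\R^2$, let
\[
A=\begin{pmatrix}sA_0+(1-s)I&-(1-s)I\\-(1-s)I&sA_0+(1-s)I\end{pmatrix},\qquad
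\zeta(z)=\frac12\begin{pmatrix}J(z_1+z_2)\\J(z_1+z_2)\end{pmatrix}
-(1,0,1,0)^T ,
\]
and let $q=(0,1,0,1)^T$. Then $A$ is a symmetric $M$-matrix with $D=I$. With
$v=e$ we have $\mu=\lambda_1=2s/(\kappa+1)$. Averaging the two halves of $z$ is
nonexpansive in both $\|\cdot\|_\infty$ and $\|\cdot\|_A$, so $\zeta$ has
Lipschitz constant at most $\theta$ in both norms. The solution is $z^*=0$.

Use the Jacobi splitting and the parameters \eqref{par}. The iteration is
affine near $x^*=(1,-1/h,1,-1/h)^T$. By \eqref{dd}, it acts on errors of the
form $(d,d)$ as
\[
d\mapsto(I-\tau F)d,\qquad F=\begin{pmatrix}s&3h\\-as&-2h\end{pmatrix}.
\]
If $h>s/2$, then $\tr F<0$, and so $\rho(I-\tau F)>1$ for every $\tau>0$. The
fixed point is then unstable and linear convergence fails.

This happens for all $h\ge1$, including the customary choice
$\Omega_2=D\Omega_1$, however small $\theta$ is. It also happens for all
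$h\ge10\lambda_1/\theta^2$. Since $s$ is arbitrary, the order $h=O(\lambda_1)$
in Theorem \ref{spd} is optimal for each fixed $\theta$.
\end{exmp}

\begin{rem}
What is new in Theorems \ref{hplus} and \ref{spd} is the convergence of the
modulus-based method. Unique solvability in those two settings also follows
from standard contraction arguments. In Theorem \ref{hplus}, the projected
Jacobi map $z\mapsto\max\{\zeta(z),D^{-1}(Bz-q)\}$ contracts with factor
$\max\{\theta,1-\mu\}$, and we do not claim that Method \ref{kdd} is faster. In
Theorem \ref{spd}, one can freeze $\zeta(z)$ and solve an LCP at each step, as
in \cite{Pang82}. Method \ref{kdd} with the Jacobi splitting reaches the same
threshold with one linear solve per step, always with the matrix $A$.
\end{rem}

\section{Conclusion}
The relaxation modulus-based method does not need a small nonlinear term. With
$\Omega_2$ small, it converges globally and linearly under the separate
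conditions (H1) and (H2), which cover all problems satisfying the criterion of
\cite{KDD}. For $H_+$-matrices and symmetric positive definite matrices, every
splitting and every contraction constant below $1$ in the associated norm is
admissible. For $M$-matrices the method reaches the exact limit of solvability
in the class \eqref{lip}. We have not determined the largest admissible order
of $h$ for $H_+$-matrices. By Theorem \ref{hplus} and Example \ref{unst}, it
lies between $\mu^2$ and $\mu$.

\end{document}
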